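\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{The Highest Order of a Local Polynomial Regression in Several Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In one variable, no non-negative weight function gives a local polynomial regression of degree $m$ a kernel of order above $m+2$. It is shown that in $d\ge2$ variables, for $m\ge1$, the highest order is $m+\nu$. Here $\nu$ is the least degree of a non-negative polynomial that annihilates the differential operator being estimated. It equals 4 for the Laplacian at an interior point and is unbounded for mixed derivatives. For homogeneous operators and random designs whose density is known and bounded above and below, some weights attain the optimal rate for functions with $p$ bounded derivatives if and only if $p\le m+\nu$. For larger $p$, the best rate is found for the function value and for every partial derivative that omits a variable, up to a logarithm in two cases. For example, with $N$ observations, $d\ge4$ and $p\ge3$, the best local linear estimate of the function value has worst-case mean square error of order $N^{-2p/(3p+d-3)}$.
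\end{abstract}

\newpage

\section{Order of a Local Polynomial Regression}

We are given measurements $Y_1,\ldots,Y_N$ of a function $f$ at points $X_1,\ldots,X_N$ of $\R^d$, and we wish to estimate
\[
 Lf=\sum_{|\alpha|\le q}c_\alpha\,\partial^\alpha f(0),
\]
where $c_\alpha\ne0$ for some $|\alpha|=q$. Let $\Pi_m$ be the space of polynomials of total degree at most $m$. Throughout, $m\ge\max(q,1)$. Local polynomial regression (LPR) of degree $m$ finds the $Q\in\Pi_m$ that minimizes $\sum_i w_i(Q(X_i)-Y_i)^2$ and reports $LQ$. We call the weights {\em admissible} if they are non-negative and the minimizer is unique.

The fit is exact on $\Pi_m$. We ask how much more a choice of weights can achieve. In one variable the answer is one degree. Sidorenko and Riedel (1993) show that the kernels of LPR are those which satisfy the moment conditions and change sign at most $m$ times, and they combine this with the lower bound of M\"uller (1985) on the number of sign changes. It follows that an LPR estimate of a derivative is never exact on $\Pi_{m+2}$. Sadiq and Viswanath (2014) prove the same bound for finite difference formulas. The one extra degree can come from symmetry, or from displacing the weights as in Choi and Hall (1998) and Cheng et al.\ (2000), who go further by averaging several fits.

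In several variables, Ruppert and Wand (1994) give bias expansions for general bandwidth matrices, and Fan et al.\ (1997) find the best weights for a local linear fit to twice differentiable functions. We know of no earlier determination of the order or the rate that arbitrary non-negative weights can reach. We show that the one-dimensional limit can be exceeded by any amount, depending on $L$, and we find the exact limit.

By the normal equations, the estimate is $\sum_iK_iY_i$ with $K_i=w_iP(X_i)$, where $P$ is the unique element of $\Pi_m$ such that
\begin{equation}\label{factor}
 \sum_{i=1}^N w_iP(X_i)Q(X_i)=LQ\qquad\mbox{for all }Q\in\Pi_m .
\end{equation}
Following Sidorenko and Riedel, we call $P$ the {\em factor polynomial}. It is never zero.

We first treat the continuum limit, in which the data fill a non-empty open set $\Omega\subset\R^d$. A {\em weighting} is an integrable function $W\ge0$ with $\int W>0$ that vanishes outside a bounded subset of $\Omega$. Its factor polynomial is defined by (\ref{factor}) with $\int WPQ$ on the left, and its kernel is $WP$. The weighting has {\em order} $p$ if the moment conditions
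\begin{equation}\label{moment}
 \int W(x)P(x)F(x)\,dx=LF
\end{equation}
hold for all $F\in\Pi_{p-1}$. Every weighting has order $m+1$.

A non-zero polynomial $G$ is an {\em annihilator} if $L(GF)=0$ for every polynomial $F$. Define
\[
 \nu=\min\{\deg G:\ G\mbox{ is an annihilator and }G\ge0\mbox{ on }\Omega\}.
\]
Constants are not annihilators, while $|x|^{2n}$ is one when $2n>q$. Thus $1\le\nu\le q+2$. The number $\nu$ does not depend on $m$.

\medskip
\noindent{\bf Theorem~1.}
{\em Let $d\ge2$. The highest order of a weighting for LPR of degree $m$ is $m+\nu$. It is attained by an infinitely differentiable weighting with compact support in $\Omega$.}

\medskip
\noindent{\bf Corollary.}
{\em Let $d\ge2$ and $0\in\Omega$. For $L=\partial^\alpha$ the highest order is
\[
 m+2+2\left\lfloor \tfrac12\min_j\alpha_j\right\rfloor .
\]
For a power of the Laplacian, $L=\Delta^n$, it is $m+2+2n$.}

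\medskip
For instance, a least squares {\em quadratic} can return the exact Laplacian of every {\em quintic}. Here is a discrete example with twelve points in the plane and $P=9+20x_1^2-10x_2^2$:
\[
\begin{array}{c|cccc}
 X_i&(0,\pm1)&(\pm1,0)&(\pm1,\pm\sqrt{14/5})&(\pm\sqrt2,\pm\sqrt5)\\ \hline
 w_i&3/2&3/406&25/28&1/4\\
 K_i&-3/2&3/14&25/28&-1/4
\end{array}
\]
The moments of $K$ against $1,x_1^2,x_2^2,x_1^4,x_1^2x_2^2,x_2^4$ are $0,2,2,0,0,0$. All other moments of degree at most five vanish by symmetry.

The reason that the dimension matters is algebraic. In one variable, an irreducible polynomial that changes sign is linear. In two or more variables it can have any degree, and it divides every polynomial that has the same signs.

\section{Rates of Convergence with the Best Weights}

We now let $d\ge2$ and $\Omega=(-1,1)^d$. The points $X_i$ are independent, with a density $g$ on $\Omega$ that is bounded above and away from zero. The measurements are $Y_i=f(X_i)+\varepsilon_i$. The errors are independent of each other and of the design, with mean zero and variance $\sigma^2>0$. We take $L$ to be homogeneous, so that $c_\alpha=0$ for $|\alpha|<q$.

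For an integer $p>q$, let ${\cal F}_p$ consist of the functions in $C^p([-1,1]^d)$ whose partial derivatives of orders $0,\ldots,p$ are bounded by 1. Given the design, the largest mean square error over ${\cal F}_p$ is
\begin{equation}\label{risk}
 b^2+\sigma^2\sum_iK_i^2,\qquad
 b=\sup_{f\in{\cal F}_p}\Big|\sum_iK_if(X_i)-Lf\Big| .
\end{equation}
Let $R_N$ be the infimum of (\ref{risk}) over {\em all} admissible weights for LPR of degree $m$. The weights may depend on $g$ and on the whole design, but not on the $Y_i$. We write $A_N\lesssim B_N$ if $A_N/B_N$ is bounded in probability, and $A_N\asymp B_N$ if this holds in both directions. The optimal rate for unrestricted estimators is $N^{-2(p-q)/(2p+d)}$ (Stone (1980)).

\medskip
\noindent{\bf Theorem~2.}
{\em Under these assumptions, $R_N\asymp N^{-2(p-q)/(2p+d)}$ if and only if $p\le m+\nu$. If $p>m+\nu$, then $R_N$ is larger than this by at least a positive power of $N$.}

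\medskip
One might expect the rate to stop improving at $p=m+\nu$. The next theorem shows that it often does not. Let $L=\partial^\alpha$, and suppose that $k\ge1$ components of $\alpha$ are zero. This covers the function value, all pure derivatives, and all derivatives of order less than $d$. By the Corollary, $\nu=2$. Let $\alpha_*$ be the smallest non-zero component and put $\kappa=1+\lfloor\alpha_*/2\rfloor$, with $\kappa=\infty$ if $\alpha=0$.

\medskip
\noindent{\bf Theorem~3.}
{\em Let $L=\partial^\alpha$ with $k\ge1$, and let $p\ge m+2$. Put $u=1$ if $m(k-1)\ge2$, and $u=\min\{\kappa,\,p/(m+2)\}$ otherwise. Let
\[
 D=d-k+(k-1)u+\frac{p-2u}{m},\qquad \gamma=\frac{2(p-q)}{2p+D}.
\]
If $m(k-1)\ne2$, then $R_N\asymp N^{-\gamma}$. If $m(k-1)=2$, then
\[
 (N\log N)^{-\gamma}\lesssim R_N\lesssim N^{-\gamma}.
\]
The upper bounds are attained by a fixed weighting, scaled by one bandwidth for each coordinate and divided by $g$.}

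\medskip
For the function value and $m(d-1)>2$, the exponent is
\[
 \gamma=\frac{2mp}{(2m+1)p+m(d-1)-2}.
\]
It increases strictly with $p$, and its limit, $2m/(2m+1)$, does not depend on the dimension. The exponent stops increasing only for $(m,d)=(1,2)$, $(1,3)$ and $(2,2)$, where it stays at $3/4$, $2/3$ and $4/5$. For a local linear fit with $d=p=10$, the best weights give $N^{-20/37}$, whereas the usual rate is $N^{-2/7}$.

In the local linear case with $d\ge4$ and $p\ge4$, a weighting that attains the rate can be written down. Let $H$ be a bounded, even, compactly supported kernel of order $p$ in the variables $x'=(x_2,\ldots,x_d)$. Let $H_\pm$ be its positive and negative parts, let $\mu=\int H_-$, and let $\phi$ be the uniform density on $[-\frac14,\frac14]$. Up to a change of scale, take
\[
 W(x)=\frac{H_+(x')\,\phi(x_1-\mu)+H_-(x')\,\phi(x_1-\mu-1)}{|\mu+\frac12-x_1|}.
\]
The factor polynomial is $\mu+\frac12-x_1$, and (\ref{moment}) holds for $x_1$, for $x_1x_j$ with $j\ge2$, and for polynomials in $x'$ of degree less than $p$. By Lemma~2 below, the bandwidths should be $r^{p-2}$ for $x_1$ and $r$ for $x'$, where $r=N^{-1/(3p+d-3)}$. Thus the two parts of $H$ are placed on two thin parallel slabs, and linear extrapolation across the slabs supplies the minus sign.

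Our statements concern rates only, and the constants may be large. Theorem~3 leaves a logarithmic gap when $(m,k)$ is $(1,3)$ or $(2,2)$. For operators that it does not cover, we do not determine the exact rate beyond $p=m+\nu$.

\vspace{8mm}

\noindent{\Large\bf Appendix. Proofs}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\vspace{3mm}

For a vector $a$ with positive components, let $\deg_aF$ be the largest value of $a\cdot\beta$ over the monomials $x^\beta$ of $F$. This degree is additive on products. The letters $c$ and $C$ denote positive constants that do not depend on $N$, on the scale $r$, or on the weights being compared.

\medskip
\noindent{\bf Lemma~1.}
{\em Let $d\ge2$, $a_1=\max_ja_j$ and $s>ma_1$. Suppose that $\deg_aG\ge s-ma_1$ for every annihilator $G$ that is non-negative on $\Omega$. Then some weighting $W\in C_c^\infty(\Omega)$ satisfies (\ref{moment}) for all $F$ with $\deg_aF<s$.}

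\medskip
\noindent{\bf Proof.}
We choose the factor polynomial first and the weighting afterwards.

{\em Step 1.} Fix a closed ball in $\Omega$. Let ${\cal B}$ be the set of polynomials $G$ that are non-negative on $\Omega$, have integral 1 over the ball, and satisfy $\deg_aG<s-ma_1$. This set is convex and compact, and it contains a positive constant. Each $G\in{\cal B}$ defines a functional $Q\mapsto L(QG)$ on $\Pi_m$. Since $m\ge q$, this functional vanishes only if $G$ is an annihilator, which is excluded. The functionals therefore form a compact convex set that misses zero. By strict separation, the open set
\[
 {\cal O}=\{P\in\Pi_m:\ L(PG)>0\mbox{ for all }G\in{\cal B}\}
\]
has an element $P_0$.

{\em Step 2.} There is an annihilator $A\in\Pi_m$. For $q=0$ take $A=x_1$. For $q\ge1$ take a non-zero form of degree $q$ with $LA=0$, which exists because $d\ge2$; then $L(AF)=F(0)LA=0$. Hence $P_0+\lambda A\in{\cal O}$ for every real $\lambda$. As $LP_0>0$ and $LA=0$, the ratio $P_0/A$ is not constant. Take a ball $U\subset\Omega$ on which $A\ne0$, and take $-\lambda$ strictly between two values of $P_0/A$ on $U$. Then $P_0+\lambda A$ has both signs on $U$.

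Almost every element of $\Pi_m$ is irreducible over $\R$. Indeed, $n_j=\dim\Pi_j$ is strictly convex in $j$ when $d\ge2$, and $n_0=1$. So for $0<j<m$, the products of elements of $\Pi_j$ and $\Pi_{m-j}$ depend smoothly on $n_j+n_{m-j}-1<n_m$ parameters. A small perturbation of $P_0+\lambda A$ thus gives an irreducible $P\in{\cal O}$ that has both signs on $U$ and contains the monomial $x_1^m$. In particular, $\deg_aP=ma_1$.

{\em Step 3.} We claim that
\begin{equation}\label{positive}
 F\ne0,\quad \deg_aF<s,\quad PF\ge0\mbox{ on }\Omega
 \qquad\Longrightarrow\qquad LF>0 .
\end{equation}
First, $P$ divides $F$. This is a local form of the sign-changing criterion of real algebraic geometry (Bochnak, Coste and Roy (1998), Section 4.5), and we give the argument. Choose linear coordinates $(y,z)\in\R^{d-1}\times\R$ with the $z$-axis parallel to a segment in $U$ at whose ends $P$ has opposite signs. For all $y$ in an open set, $P(y,\cdot)$ changes sign at a point of $U$, and $F$ must vanish at that point. If $P$ did not divide $F$, the two would be coprime in $\R(y)[z]$ by Gauss's lemma. Some polynomial combination of $P$ and $F$ would then be a non-zero polynomial in $y$ alone. It would vanish on an open set, which is impossible.

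So $F=PG$. From $P^2G\ge0$ we get $G\ge0$ on $\Omega$, and $\deg_aG<s-ma_1$. Thus $G$ is a positive multiple of an element of ${\cal B}$, and $P\in{\cal O}$ gives (\ref{positive}).

{\em Step 4.} Let $V$ be the space of polynomials with $\deg_aF<s$. The functionals $F\mapsto\int WPF$, with $0\le W\in C_c^\infty(\Omega)$, form a convex cone in the dual of $V$. Suppose that $L$ is not in this cone. Since $V$ has finite dimension, there is a non-zero $F\in V$ with $LF\le0\le\int WPF$ for all such $W$. Then $PF\ge0$ on $\Omega$, contrary to (\ref{positive}).

Hence $\int WPF=LF$ on $V$ for some $W$. Since $V\supset\Pi_m$, the function $W$ is not zero and $P$ is its factor polynomial. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~1.}
Let $G$ be an annihilator of degree $\nu$ that is non-negative on $\Omega$. A weighting of order $m+\nu+1$ would satisfy $\int WP^2G=L(PG)=0$. But $P^2G>0$ almost everywhere on $\Omega$. (A similar positivity argument appears in the lemma of Sidorenko and Riedel.) Conversely, Lemma~1 with $a=(1,\ldots,1)$ and $s=m+\nu$ gives a weighting of order $m+\nu$. \hfill$\Box$

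\medskip
\noindent{\bf Proof of the Corollary.}
A non-zero polynomial annihilates $\partial^\alpha$ exactly when each of its monomials $x^\beta$ has $\beta_j>\alpha_j$ for some $j$. Suppose that an annihilator $G$ is non-negative near 0. Put $x_j=\pm t^{M^{d-j}}$ with $M>\deg G$, and let $t\downarrow0$. The lexicographically smallest monomial of $G$ dominates for every choice of signs, so all its exponents are even. Therefore
\begin{equation}\label{even}
 G\mbox{ has a monomial }x^\beta\mbox{ with }
 \beta_j\ge2+2\lfloor\alpha_j/2\rfloor\mbox{ for some }j .
\end{equation}
Each $x_j^{2+2\lfloor\alpha_j/2\rfloor}$ is itself a non-negative annihilator, and this gives $\nu$.

For $L=\Delta^n$, the polynomial $|x|^{2n+2}$ is an annihilator. Let $G\ne0$ be non-negative near 0, with degree at most $2n+1$. Its lowest homogeneous part $G_0$ is non-negative, of some even degree $2i\le2n$. On forms of degree $2n$, the functional $\Delta^n$ is a positive multiple of the mean over the unit sphere, as averaging over rotations shows. So $L(G|x|^{2n-2i})=L(G_0|x|^{2n-2i})>0$, and $G$ is not an annihilator. \hfill$\Box$

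\medskip
The assumptions of Section~2 hold from here on.

\medskip
\noindent{\bf Lemma~2.}
{\em Let all $a_j\ge1$, with $a_j=1$ for each variable that occurs in $L$, and let $D=\sum_ja_j$. If a bounded weighting $W$ satisfies (\ref{moment}) whenever $\deg_aF<p$, then $R_N\lesssim N^{-2(p-q)/(2p+D)}$.}

\medskip
\noindent{\bf Proof.}
Put $r=N^{-1/(2p+D)}$, so that $Nr^D=r^{-2p}$. Let $h$ be the diagonal matrix with entries $r^{a_j}$, and set
\[
 Z_i=h^{-1}X_i,\qquad w_i=\frac{W(Z_i)}{Nr^Dg(X_i)} .
\]
For a fixed polynomial $F$, the sum $\sum_iw_iF(Z_i)$ has mean $\int WF$ and variance $O(r^{2p})$. Apply this to the entries of the Gram matrix of $\Pi_m$, whose limit is positive definite. With probability tending to one the weights are admissible, and
\[
 K_i=r^{-q}w_iP_N(Z_i),\qquad P_N=P+O_P(r^p),
\]
where $P$ is the factor polynomial of $W$. Since $\max_iw_i\le Cr^{2p}$ and $\sum_iw_i=O_P(1)$, we have $\sum_iK_i^2=O_P(r^{2p-2q})$.

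For $f\in{\cal F}_p$, Taylor's formula gives, uniformly in $f$ and in $z\in\Omega$,
\[
 f(hz)=F(z)+O(r^p),\qquad
 F(z)=\sum_{a\cdot\beta<p}\frac{\partial^\beta f(0)}{\beta!}\,r^{a\cdot\beta}z^\beta .
\]
The coefficients of $F$ are bounded by 1, and $\int WPF=LF=r^qLf$. Therefore
\[
 r^q\Big(\sum_iK_if(X_i)-Lf\Big)
 =\sum_iw_iP_N(Z_i)F(Z_i)-\int WPF+O_P(r^p)=O_P(r^p),
\]
uniformly in $f$. Both terms of (\ref{risk}) are $O_P(r^{2p-2q})$. \hfill$\Box$

\medskip
Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$.

\medskip
\noindent{\bf Lemma~3.}
{\em Let $G$ be an annihilator with $0\le G\le1$ on $\Omega$. Let $\psi\in C_c^\infty(\Omega)$ satisfy $|\psi|\le1$ and $L\psi>0$, and put
\[
 v(r)=\sup_{P\in\Pi_m,\ \|P\|=1}\ \int_{\{|P|G\le2r^p\}}\psi(x/r)^2\,dx .
\]
If $r=r_N\to0$ and $Nv(r)=O(r^{-2p})$, then $R_N\ge cr^{2p-2q}$ with probability tending to one.}

\medskip
\noindent{\bf Proof.}
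Take an $r^p$-net of the sphere $\|P\|=1$ whose size is polynomial in $1/r$. For $P$ in the net, let $T$ be the sum of $\psi(X_i/r)^2$ over the points at which $|P|G\le2r^p$. This is a sum of independent variables in $[0,1]$, and its mean is at most $M=Cr^{-2p}$. Hence ${\rm E}\,e^T\le e^{(e-1)M}$ and $\Pr(T>3M)\le e^{-M}$. We take a union bound, and use $|P-P'|\,G\le\|P-P'\|$ on $\Omega$ to pass from the net to the sphere. With probability tending to one,
\begin{equation}\label{count}
 \sum_{i\in S(P)}\psi(X_i/r)^2\le3M\qquad\mbox{whenever }\|P\|=1,
\end{equation}
where $S(P)=\{i:|P(X_i)|G(X_i)\le r^p\}$.

Now take any admissible weights. Let $P$ be their factor polynomial divided by its norm, so that $K_iP(X_i)\ge0$. A fixed multiple of $PG$ lies in ${\cal F}_p$, and $L(PG)=0$. Thus
\[
 r^p\sum_{i\notin S(P)}|K_i|\le\sum_iK_iP(X_i)G(X_i)\le Cb .
\]
A fixed multiple of $r^p\psi(x/r)$ also lies in ${\cal F}_p$. Using the last bound, (\ref{count}) and the Cauchy--Schwarz inequality, we get
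\begin{align*}
 r^{p-q}L\psi
 &\le Cb+r^p\sum_{i\notin S(P)}|K_i|+r^p\sum_{i\in S(P)}|K_i\,\psi(X_i/r)|\\
 &\le Cb+C\Big(\sum_iK_i^2\Big)^{1/2}.
\end{align*}
Squaring gives the claim. \hfill$\Box$

\medskip
To bound $v(r)$ we use the inequality of Brudnyi and Ganzburg (1973). For a convex body $B\subset\R^d$, a non-zero $Q\in\Pi_n$ with $n\ge1$, and $\eta>0$, it states that
\begin{equation}\label{remez}
 {\rm vol}\{x\in B:|Q(x)|\le\eta\}\le
 4d\,{\rm vol}(B)\left(\frac{\eta}{\max_B|Q|}\right)^{1/n}.
\end{equation}
Also, equivalence of norms on $\Pi_n$, applied to $Q(\rho x)$, gives
\begin{equation}\label{small}
 \max_{[-\rho,\rho]^d}|Q|\ge c\rho^n\|Q\|,\qquad 0<\rho\le1 .
\end{equation}

\medskip
\noindent{\bf Proof of Theorem~2.}
In Lemma~3 take $G$ of degree $\nu$ and any permitted $\psi$. Since $v(r)\le(2r)^d$, the choice $r=N^{-1/(2p+d)}$ gives $R_N\gtrsim N^{-2(p-q)/(2p+d)}$. If $p\le m+\nu$, the matching upper bound follows from Theorem~1 and Lemma~2 with $a=(1,\ldots,1)$.

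Let $p>m+\nu$. By compactness, $\|PG\|\ge c$ when $\|P\|=1$. Applying (\ref{remez}) and (\ref{small}) to $Q=PG$ on $[-r,r]^d$, we find
\[
 v(r)\le Cr^{D},\qquad D=d+\frac{p-m-\nu}{m+\nu}>d .
\]
Lemma~3 with $r=N^{-1/(2p+D)}$ gives $R_N\gtrsim N^{-2(p-q)/(2p+D)}$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~3.}
Number the variables so that $\alpha_1=\ldots=\alpha_k=0$ and, if $\alpha\ne0$, $\alpha_d=\alpha_*$. Put $u_*=\min\{\kappa,p/(m+2)\}$. Then $1\le u\le u_*$.

For the upper bound take
\[
 a_1=\frac{p-2u}{m},\qquad a_2=\ldots=a_k=u,\qquad a_j=1\quad(j>k).
\]
We have $a_1\ge u\ge1$, $\sum_ja_j=D$ and $p-ma_1=2u$. By (\ref{even}), every annihilator $G$ that is non-negative on $\Omega$ has $\deg_aG\ge\min(2u,2\kappa)=2u$. Lemma~1 with $s=p$ supplies a weighting, and Lemma~2 gives $R_N\lesssim N^{-\gamma}$.

For the lower bound we apply Lemma~3 with
\[
 G=\frac1d\left(x_1^2+\ldots+x_k^2+x_d^{2\kappa}\right),\qquad
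 \psi(x)=x^\alpha\chi(x).
\]
The last term of $G$ is omitted if $\alpha=0$. The cutoff $\chi\in C_c^\infty(\Omega)$ takes values in $[0,1]$ and equals 1 near 0. For $r<1$ and $t\ge1$ define the box
\[
 B_t=\{x\in[-r,r]^d:\ |x_j|\le r^t\mbox{ for }j\le k,\ \ |x_d|\le r^{t/\kappa}\},
\]
where $t/\infty=0$. Define $\delta$ by $r^\delta=\frac12$. The shells $B_t\setminus B_{t+\delta}$, for $t=1,1+\delta,1+2\delta,\ldots$, cover $[-r,r]^d$ up to a null set. We have
\[
 {\rm vol}(B_t)=2^dr^{d-k+kt+(t/\kappa-1)_+},\qquad
 \psi(x/r)^2\le r^{2\alpha_d(t/\kappa-1)_+}\quad\mbox{on }B_t .
\]

On the shell, $G\ge r^{2t}/(4d)$, so $|P|G\le2r^p$ implies $|P|\le8d\,r^{p-2t}$. Since $B_t\supset[-r^t,r^t]^d$, (\ref{small}) gives $\max_{B_t}|P|\ge cr^{mt}$ when $\|P\|=1$. By (\ref{remez}), the points of the shell with $|P|G\le2r^p$ fill at most a fraction $Cr^{(p-(m+2)t)_+/m}$ of $B_t$. Consequently
\[
 v(r)\le C\sum_{l\ge0}r^{E(1+l\delta)},
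\]
where
\[
 E(t)=d-k+kt+(2\alpha_d+1)\Big(\frac t\kappa-1\Big)_+ +\frac{(p-(m+2)t)_+}{m}.
\]

The function $E$ is convex and piecewise linear. On $[1,u_*]$ it equals $d-k+(k-1)t+(p-2t)/m$, with slope $k-1-2/m$. To the right of $u_*$ its slope is positive. Indeed, if $u_*=p/(m+2)$, that slope is at least $k$. Otherwise $u_*=\kappa\le\alpha_d$, and the slope is at least $k-1-2/m+(2\alpha_d+1)/\kappa$, in which the last term exceeds 2. So the minimum of $E$ on $[1,\infty)$ is $E(u)=D$.

If $m(k-1)\ne2$, then $E(t)\ge D+c|t-u|$ for $t\ge1$. Since $r^\delta=\frac12$, the sum is dominated by two geometric series, and $v(r)\le Cr^D$. Lemma~3 with $r=N^{-1/(2p+D)}$ gives $R_N\gtrsim N^{-\gamma}$.

If $m(k-1)=2$, then $E$ is constant on $[1,u_*]$. This interval contributes $O(\log(1/r))$ terms, so $v(r)\le Cr^D\log(1/r)$ for small $r$. Lemma~3 with $r=(N\log N)^{-1/(2p+D)}$ gives $R_N\gtrsim(N\log N)^{-\gamma}$. \hfill$\Box$

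\vspace{6mm}

\noindent{\bf References}

\medskip

Bochnak, J., Coste, M. and Roy, M.-F. (1998).
{\em Real Algebraic Geometry.} Springer, Berlin.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973).
On an extremal problem for polynomials in $n$ variables.
{\em Math.\ USSR Izv.} {\bf 7} 345--356.

Cheng, M.-Y., Choi, E., Fan, J. and Hall, P. (2000).
Skewing methods for two-parameter locally parametric density estimation.
{\em Bernoulli} {\bf 6} 169--182.

Choi, E. and Hall, P. (1998).
On bias reduction in local linear smoothing.
{\em Biometrika} {\bf 85} 333--345.

Fan, J., Gasser, T., Gijbels, I., Brockmann, M. and Engel, J. (1997).
Local polynomial regression: optimal kernels and asymptotic minimax efficiency.
{\em Ann.\ Inst.\ Statist.\ Math.} {\bf 49} 79--99.

M\"uller, H. G. (1985).
On the number of sign changes of a real function.
{\em Period.\ Math.\ Hungar.} {\bf 16} 209--213.

Ruppert, D. and Wand, M. P. (1994).
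Multivariate locally weighted least squares regression.
{\em Ann.\ Statist.} {\bf 22} 1346--1370.

Sadiq, B. and Viswanath, D. (2014).
Finite difference weights, spectral differentiation, and superconvergence.
{\em Math.\ Comp.} {\bf 83} 2403--2427.

Sidorenko, A. and Riedel, K. S. (1993).
Sufficient conditions for a linear estimator to be a local polynomial regression.
Posted in 2018 as arXiv:1803.06050.

Stone, C. J. (1980).
Optimal rates of convergence for nonparametric estimators.
{\em Ann.\ Statist.} {\bf 8} 1348--1360.

\end{document}
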